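\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\la}{\lessapprox}
\newcommand{\len}{\operatorname{len}}
\newcommand{\Wl}{\mathsf{W}}
\newcommand{\Kl}{\mathsf{KL}}

\title{Minimax Rates for Conditional Stochastic Interpolation\\ with a Smooth Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conditional stochastic interpolation (CSI) learns the law of a $d$-dimensional response given a $k$-dimensional covariate by fitting a drift and solving an ordinary or stochastic differential equation. For a $\beta$-H\"older drift, Huang, Huang, Li and Shen obtained the rate $n^{-2\beta/(2\beta+k+d)}$ in squared 2-Wasserstein distance and in KL divergence. We determine the optimal rates under this type of assumption, up to logarithmic factors. For general nonlinear interpolations with a Gaussian reference and a power-law noise schedule, we prove a Wasserstein rate that is polynomially faster for all $\beta$, $k$ and $d$. For a $\beta$-H\"older conditional score, the minimax KL rate is $n^{-2\beta/(2\beta+k)}+n^{-2(\beta+1)/(2\beta+2+k+d)}$, which is also faster than the rate given by anisotropic density smoothness. The rates are attained by penalized least squares over ReLU networks followed by one convolution. The estimator adapts to the smoothness, the networks carry no Lipschitz constraint, and both bounds hold for deterministic as well as stochastic generators.
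\end{abstract}

\section{Introduction}

Many generative models join a Gaussian reference to the data by a path of distributions, estimate the drift of this path by regression, and sample by integrating the fitted drift \citep{albergo,lipman,liuflow}. \citet{csi} developed a conditional version, called conditional stochastic interpolation (CSI), and gave a statistical analysis of it. They assume that the drift and the denoising function are $\beta$-H\"older in the covariate $x\in\R^k$ and the state $y\in\R^d$. Their main results, Theorems 6.3 and 6.5, bound the squared 2-Wasserstein error of the ordinary differential equation (ODE) generator, and the KL error of the stochastic differential equation (SDE) generator, by
\begin{equation}\label{old}
n^{-2\beta/(2\beta+k+d)}
\end{equation}
up to logarithms. The Wasserstein bound also assumes that the fitted drift is Lipschitz uniformly in $n$. They remark that these rates are not minimax optimal.

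Subsequent work has taken two directions. Under smoothness assumptions on the \emph{density}, optimal rates are known for several models \citep{oko,tly,sal,gaojiao,park}. Under smoothness assumptions on the \emph{drift}, the most recent conditional analysis we know is that of \citet{hlh}. They treat additive interpolations whose drift is also smooth in time, and build stability into the network class. They obtain $n^{-2\beta/(2\beta+k+d+1)}$ for the squared Wasserstein error and the square root of this rate for the KL error of the ODE. Both this rate and \eqref{old} treat the drift as a generic H\"older function.

A drift is not a generic function. The Gaussian perturbation makes it analytic in $y$ at the scale of the noise, whatever the interpolation function. We use this fact twice: to estimate the drift faster, and to stabilize the fitted generator at only a logarithmic cost. Our contributions are the following.

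\begin{itemize}
\item We prove that the squared Wasserstein error is at most
\[
n^{-\frac{2\beta}{2\beta+k}}+n^{-\frac{2(\alpha+1)}{2\alpha+k+d}},\qquad \alpha=\beta+\nu-1,
\]
up to logarithms. Here $\nu>0$ describes the H\"older norm of the drift at times of small noise. The integrability condition of \citet{csi} always provides such a $\nu$, and the rate is faster than \eqref{old} for every $\nu>0$.

\item For $\nu\ge1$ we prove the KL rate $n^{-2\beta/(2\beta+k)}+n^{-2\alpha/(2\alpha+k+d)}$. It holds for the ODE as well as for the SDE. It equals \eqref{old} when $\nu=1$ and is faster when $\nu>1$.

\item We give matching lower bounds. The case $\nu=2$ contains the laws whose conditional score, relative to the Gaussian, is $\beta$-H\"older. To our knowledge the minimax rates for this class are new; see Table~\ref{tab}.

\item We remove the Lipschitz condition on the fitted drift. After a fixed convolution, \emph{any} clipped estimate yields a generator whose errors are bounded linearly by its $L^2$ errors. This lets us minimize over ReLU networks of all sizes and adapt to the smoothness.
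\end{itemize}

\begin{table}[ht]
\centering
\caption{Exponents $a$ of the rates $n^{-a}$ for a Lipschitz conditional score ($\beta=1$), with $k=4$ and $d=12$. The third row evaluates the squared $W_1$ and squared total variation exponents of \citet{tly} at density smoothness $1$ in $x$ and $2$ in $y$. The side conditions differ between rows; see Section~\ref{related}.}\label{tab}
\medskip
\begin{tabular}{lcc}
\toprule
 & Squared Wasserstein & KL (row 3: squared TV)\\
\midrule
\citet{csi} & $1/9$ & $1/9$ (SDE)\\
\citet{hlh} & $2/19$ & $1/19$ (ODE)\\
Anisotropic density smoothness & $1/4$ & $1/6$ (SDE)\\
This paper, upper and lower bounds & $3/10$ & $1/5$ (ODE and SDE)\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{model} states the model and its analyticity property. Section~\ref{est} defines the estimator and the generators. Section~\ref{drift} bounds the error of the fitted drift, and Section~\ref{sampling} contains the main theorems. Related work and limitations are discussed in Sections~\ref{related} and~\ref{concl}. All proofs are in the Appendix.

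\section{Conditional stochastic interpolation}\label{model}

\subsection{Definitions}

Let $k,d\ge1$ and $(X,Y_1)\in[0,1]^k\times\R^d$. The law of $X$ is arbitrary. Let $Y_0,\eta\sim N(0,I_d)$, with $Y_0$, $\eta$ and $(X,Y_1)$ independent, and write $\varphi$ for the standard Gaussian density. Following \citet{csi}, set
\[
Y_t=\I(Y_0,Y_1,t)+\gamma(t)\eta,\qquad t\in[0,1].
\]
The measurable function $\I$ satisfies $\I(y_0,y_1,0)=y_0$ and $\I(y_0,y_1,1)=y_1$. As functions of $t$, both $\I$ and $\gamma$ are continuous on $[0,1]$ and continuously differentiable on $(0,1)$. We also fix a continuous diffusion coefficient $u:(0,1)\to[0,\infty)$. The choice $u\equiv0$ gives the ODE generator. Put
\[
\tau(t)=t(1-t),\qquad \omega(t)=\gamma(t)/\tau(t).
\]

\begin{assumption}\label{A1}
There are $q>0$ and $L\ge1$ such that, for all $t\in(0,1)$,

(a) $L^{-1}\tau^q\le\gamma\le L\tau^q$, $|\dot\gamma|\le L\omega$ and $u\le L\gamma\omega$;

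(b) $\E\exp(|\I(Y_0,Y_1,t)|^2/L^2)\le2$ and $\E\exp(|\partial_t\I(Y_0,Y_1,t)|^2/(L\omega)^2)\le2$.
\end{assumption}

For a sub-Gaussian response, Examples 1--3 of \citet{csi} satisfy the conditions on $\I$ and $\gamma$, with $q=1/2$ or $q=1$. Rectified flow is also covered: it has the same marginals and drift as the interpolation with $\I=(1-t)\sqrt{1-t^2}\,y_0+ty_1$ and $\gamma=t(1-t)$.

Let $\rho_t(x,\cdot)$ be the density of $Y_t$ given $X=x$, and write $\|f\|_t^2=\E|f(X,Y_t)|^2$. The conditional drift and denoising functions are
\[
b^*(x,y,t)=\E[\partial_t\I+\dot\gamma\eta\mid X=x,Y_t=y],\qquad
\kappa^*(x,y,t)=\E[\eta\mid X=x,Y_t=y].
\]
The conditional score is $\nabla\log\rho_t=-\kappa^*/\gamma$, where $\nabla$ always acts on $y$. We use versions that are continuous in $y$. The population generator has drift $b_u^*=b^*+u\nabla\log\rho_t$, which is a single regression function:
\[
b_u^*=\omega F_t,\qquad F_t(x,y)=\E[V_t\mid X=x,Y_t=y],\qquad
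V_t=\frac{\partial_t\I}{\omega}+c_t\eta,\qquad c_t=\frac{\dot\gamma-u/\gamma}{\omega}.
\]
Since $|c_t|\le2L$, the response $V_t$ is sub-Gaussian uniformly in $t$.

For $\beta>0$ and $r=\lceil\beta\rceil-1$, the norm of $\mathcal H^\beta$ is the sum of the sup norms of the derivatives of order at most $r$ and the $(\beta-r)$-H\"older seminorms of those of order $r$. We allow different smoothness in $x$ and $y$, and require it only separately:
\[
\|f\|_{\boldsymbol\beta,R}=\sup_{|y|_\infty\le R}\|f(\cdot,y)\|_{\mathcal H^{\beta_x}([0,1]^k)}+\sup_{x}\|f(x,\cdot)\|_{\mathcal H^{\beta_y}([-R,R]^d)},\qquad
\|f\|_{\boldsymbol\beta}=\sup_R\|f\|_{\boldsymbol\beta,R}.
\]

\begin{assumption}\label{A2}
There are $\beta_x,\beta_y,\nu>0$ and a measurable function $B:(0,1)\to[0,\infty)$ such that
\[
\|b_u^*(\cdot,\cdot,t)\|_{\boldsymbol\beta,R}\le B(t)R^L\quad(R\ge1),\qquad
\int_{\{t:\gamma(t)\le s\}}B(t)\,dt\le Ls^\nu\quad(s>0).
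\]
\end{assumption}

By H\"older's inequality, $B\in L^p(0,1)$ with $1<p\le\infty$ gives $\nu=(1-1/p)/q$. The Wasserstein theorem of \citet{csi} has $u\equiv0$, $\beta_x=\beta_y$ and $p=5$, so that $\nu=4/(5q)$. Polynomial growth in $R$ is also allowed by \citet{ljh} and \citet{hlh}. It cannot be avoided for the score, since a globally bounded score is incompatible with sub-Gaussian tails.

The next assumption is used only for the Wasserstein bound.

\begin{assumption}\label{A3}
There is $\lambda\ge0$ with $\int_0^1\lambda\le L$ such that, for almost every $(x,t)$ and all $y,z\in\R^d$,

(a) $\langle b_u^*(x,y,t)-b_u^*(x,z,t),y-z\rangle\le\lambda(t)|y-z|^2$;

(b) $|b^*(x,y,t)-b^*(x,z,t)|\le\lambda(t)|y-z|$ if $t\le1/2$.
\end{assumption}

This concerns only the true drift. For $u\equiv0$ it follows from the hypotheses of \citet{csi}, because an $L^2$ limit of uniformly Lipschitz estimators is Lipschitz. The last assumption is used only for the KL bound.

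\begin{assumption}\label{A4}
$\|\kappa^*(\cdot,\cdot,t)\|_t^2\le L\gamma(t)^{1/L}$ for all $t\in(0,1)$.
\end{assumption}

This holds, for a large enough $L$, if $\kappa^*$ is H\"older in $y$ of some positive order, with a constant that is uniform in $t$ and grows polynomially in $y$. Indeed, $\|\kappa^*\|_t^2=\E\langle\eta,\kappa^*(X,Y_t,t)-\kappa^*(X,Y_t-\gamma\eta,t)\rangle$.

Throughout, $n$ is the sample size, $\ell=\log n$, $m=\lceil\ell^2\rceil$ and $\delta(t)=\gamma(t)/\ell$. We write $a\lesssim b$ for $a\le Cb$, and $a\la b$ for $a\le C\ell^Cb$. All statements are for $n\ge n_0$. In the upper bounds, $C$ and $n_0$ depend only on $k,d,q,L,\beta_x,\beta_y,\nu$. In particular they do not depend on $t$.

\subsection{Basic properties}

\begin{lemma}[Local analyticity]\label{analytic}
Under Assumption~\ref{A1}, for each $t\in(0,1)$ there is a set $\Gamma_t$ with $\PP\{(X,Y_t)\notin\Gamma_t\}\lesssim n^{-8}$ such that, for $(x,y)\in\Gamma_t$ and $|y'-y|_\infty\le2\delta(t)$,

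(i) $|F_t(x,y)|+|\kappa^*(x,y,t)|\lesssim\sqrt\ell$;

(ii) $\rho_t(x,y')\ge\rho_t(x,y)/2$;

(iii) $|F_t(x,y')-P(y')|\le n^{-2}$, where $P$ is the Taylor polynomial of degree $m$ of $F_t(x,\cdot)$ at $y$.

\noindent Moreover, each moment of $F_t$, $\gamma\nabla F_t$ and $\kappa^*$, evaluated at $(X,Y_t)$, is bounded uniformly in $t$.
\end{lemma}

The lemma uses no smoothness of the target and no additive structure of $\I$.

\subsection{Additive interpolation}

Our lower bounds concern the interpolation used in the image experiment of \citet{csi},
\begin{equation}\label{standard}
Y_t=(1-t)Y_0+tY_1+\sqrt{2t(1-t)}\,\eta .
\end{equation}
Here $\gamma\omega=2$, so Assumption~\ref{A1} allows any bounded $u$. For this interpolation the assumptions can be checked directly on the conditional density $p(y\mid x)$. Define two classes of laws of $(X,Y_1)$ by
\[
\mathcal S_1(M)=\{\|\log(p/\varphi)\|_{\boldsymbol\beta}\le M\},\qquad
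\mathcal S_2(M)=\{\|\nabla\log(p/\varphi)\|_{\boldsymbol\beta}\le M\}.
\]
The first is a class of smooth densities of the kind studied by \citet{fu}. The second is the class of smooth conditional scores.

\begin{proposition}\label{classes}
For the interpolation \eqref{standard}, a bounded $u$ and $\nu\in\{1,2\}$, every law in $\mathcal S_\nu(M)$ satisfies Assumptions~\ref{A1}--\ref{A4} with this $\nu$. The constant $L$ depends only on $M,k,d,\beta_x,\beta_y$ and $\sup u$.
\end{proposition}

\section{Estimation and conditional generators}\label{est}

\subsection{Estimation of the conditional drift}

We attach one independent copy of $(Y_0,\eta)$ to each of the $n$ observed pairs. This gives i.i.d.\ triples $(X_i,Y_{t,i},V_{t,i})$ for every $t$. Expectation over the sample is denoted by $\E_S$. As in \citet{csi}, the drift is fitted separately at each time.

Let $[\,\cdot\,]$ denote coordinatewise clipping to $[-\ell,\ell]$. Let $\mathcal G$ be the countable class of all ReLU networks $\R^{k+d}\to\R^d$ with dyadic rational parameters and clipped output. Encode a network by a prefix-free binary string listing its layer widths and the positions and values of its nonzero parameters, and let $\len(g)$ be the length of the string. If $g$ has at most $N$ units and nonzero parameters, and each parameter has at most $p$ binary digits, then $\len(g)\lesssim N\{p+\log(N+1)\}$. Kraft's inequality gives $\sum_ge^{-\len(g)}\le1$.

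Let $t_n=e^{-\ell^2}$ and $T_n=[t_n,1-t_n]$. For $t\in T_n$ define
\begin{equation}\label{erm}
\hat g_t\in\arg\min_{g\in\mathcal G}\Big\{\frac1n\sum_{i=1}^n\big|[V_{t,i}]-g(X_i,Y_{t,i})\big|^2+\frac{\ell^3\len(g)}{n}\Big\},
\end{equation}
and put $\hat g_t=0$ for $t\notin T_n$. Only finitely many networks can compete with $g=0$. Breaking ties in a fixed order therefore gives an estimator that is jointly measurable in $t$ and the data.

\subsection{ODE- and SDE-based generators}

Let $p_0,p_1,\ldots$ be the orthonormal polynomials for the weight $(1-s^2)^6$ on $[-1,1]$. Define
\[
K(z)=\prod_{i=1}^d\Big\{(1-z_i^2)_+^6\sum_{j=0}^mp_j(0)p_j(z_i)\Big\},\qquad
(\K_tg)(x,y)=\int K(z)\,g(x,y-\delta(t)z)\,dz .
\]
This is the usual orthogonal-polynomial kernel of order $m$. By orthonormality, $\K_t$ reproduces polynomials in $y$ of degree at most $m$. Given $x$, the generator is
\begin{equation}\label{gen}
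d\widehat Z_t=\omega(t)(\K_t\hat g_t)(x,\widehat Z_t)\,dt+\sqrt{2u(t)}\,dW_t,\qquad \widehat Z_0\sim N(0,I_d),
\end{equation}
where $W$ is a Brownian motion. Since $K$ is $C^5$ with compact support, the drift and its $y$-derivatives up to order five are bounded for each $n$. Hence \eqref{gen} has a unique strong solution. We write $\widehat Q_x$ for the law of $\widehat Z_1$ given the sample. The construction does not use $\beta_x,\beta_y,\nu$ or $L$.

\section{Error bounds for the estimated conditional drift}\label{drift}

\subsection{Stochastic error}

The first lemma is a version of the complexity regularization inequality of \citet{barron}.

\begin{lemma}\label{oracle}
Under Assumption~\ref{A1}, for $t\in T_n$,
\[
\E_S\|\hat g_t-F_t\|_t^2\lesssim\inf_{g\in\mathcal G}\Big\{\|g-F_t\|_t^2+\frac{\ell^3\len(g)}{n}\Big\}+n^{-2}.
\]
\end{lemma}

\subsection{Approximation error}

By Lemma~\ref{analytic}, the variable $y$ need not be resolved much below the noise level.

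\begin{lemma}\label{approx}
Suppose Assumptions~\ref{A1} and~\ref{A2} hold. Fix $t$ and put $A=B(t)/\omega(t)$. Let $h,w\in(0,1]$, and suppose that $h\ge1/n$, $\gamma(t)\vee w\ge1/n$ and $A\le n^{\beta_x}$. Then some $g\in\mathcal G$ satisfies
\[
\|g-F_t\|_t\la A(h^{\beta_x}+w^{\beta_y})+n^{-1},\qquad \len(g)\la h^{-k}(\gamma(t)\vee w)^{-d}.
\]
\end{lemma}

\subsection{Nonasymptotic upper bounds}

\begin{theorem}\label{driftthm}
Under Assumptions~\ref{A1} and~\ref{A2}, for all $t\in T_n$ and $h,w\in(0,1]$,
\[
\mathcal E(t):=\big(\E_S\|\omega(t)\hat g_t-b_u^*(\cdot,\cdot,t)\|_t^2\big)^{1/2}
\la B(t)(h^{\beta_x}+w^{\beta_y})+\frac{\omega(t)}{\sqrt{nh^k(\gamma(t)\vee w)^d}} .
\]
\end{theorem}

At a fixed time, taking $w$ small gives the mean squared error $n^{-2\beta_x/(2\beta_x+k)}$ up to logarithms. Thus the regression exponent in dimension $k+d$ is not optimal even for the drift itself. The response dimension affects the exponent only through times near $0$ and $1$.

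\section{Sampling properties of the generators}\label{sampling}

For a conditional law $Q=(Q_x)$ define the losses
\[
\Wl^2(Q)=\E_XW_2^2(\PP_{Y_1\mid X},Q_X),\qquad \Kl(Q)=\E_X\mathrm{KL}(\PP_{Y_1\mid X}\,\|\,Q_X).
\]

\subsection{Stability without a Lipschitz constraint}

In this subsection $g_t(x,y)$ is any deterministic, jointly measurable function with values in $[-\ell,\ell]^d$ that vanishes for $t\notin T_n$. Let $Q^g$ be the terminal law of \eqref{gen} with $g$ in place of $\hat g$. Put
\[
\varepsilon_t=\|g_t-F_t\|_t,\qquad e_t=\K_tg_t-F_t,\qquad e_t^\sharp(x,y)=\sup_{|y'-y|_\infty\le\delta(t)}|e_t(x,y')|.
\]
The convolution leaves $F_t$ almost unchanged. At the same time it converts an $L^2$ bound on the error into bounds on its derivative and its local supremum.

\begin{lemma}\label{smooth}
Under Assumption~\ref{A1},
\begin{equation}\label{divb}
\|\nabla\cdot e_t+\langle e_t,\nabla\log\rho_t\rangle\|_t\la(\varepsilon_t+n^{-1})/\gamma(t).
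\end{equation}
If Assumption~\ref{A2} also holds, then
\begin{equation}\label{sharpb}
\|e_t^\sharp\|_t\la\varepsilon_t+n^{-1}\{1+B(t)/\omega(t)\}.
\end{equation}
\end{lemma}

\begin{lemma}\label{stabW}
Under Assumptions~\ref{A1}, \ref{A2} and~\ref{A3}, $\ \Wl(Q^g)\la\int_{T_n}\omega(t)\varepsilon_t\,dt+n^{-1}$.
\end{lemma}

The difficulty is that $\varepsilon_t$ is measured along true trajectories, whereas the generator evaluates the error along its own. While the two trajectories stay within $\delta(t)$ of each other, \eqref{sharpb} controls the error. If they separate, the relative distance they can still travel is at most a logarithmic multiple of $\delta(t)$, and hence of the error already made. Times near zero need a separate argument.

\begin{lemma}\label{stabK}
Under Assumptions~\ref{A1} and~\ref{A4}, $\ \Kl(Q^g)^{1/2}\la\int_{T_n}\{\omega(t)/\gamma(t)\}\varepsilon_t\,dt+n^{-1}$.
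\end{lemma}

This bound contains no factor $1/u$, so it applies to the ODE.

\subsection{Error bounds for the generated conditional distributions}

Set $\alpha=\beta_y+\nu-1$ and $D=d+k\beta_y/\beta_x$. We assume $2\alpha+D>0$, which is automatic if $\beta_x=\beta_y$, or $d\ge2$, or $\nu\ge1/2$. Define
\[
r_n^{W}=n^{-\frac{2\beta_x}{2\beta_x+k}}+n^{-\frac{2(\alpha+1)}{2\alpha+D}},\qquad
r_n^{KL}=n^{-\frac{2\beta_x}{2\beta_x+k}}+n^{-\frac{2\alpha}{2\alpha+D}}.
\]

\begin{theorem}\label{main}
Suppose Assumptions~\ref{A1} and~\ref{A2} hold, and let $\widehat Q$ be defined by \eqref{erm} and \eqref{gen}.

(i) Under Assumption~\ref{A3}, $\E_S\Wl^2(\widehat Q)\le C(\log n)^C\,r_n^W$.

(ii) Under Assumption~\ref{A4}, if $\nu\ge1$, then $\E_S\Kl(\widehat Q)\le C(\log n)^C\,r_n^{KL}$.
\end{theorem}

If $\beta_x=\beta_y=\beta$, then $D=k+d$ and
\[
(\alpha+1)(2\beta+k+d)-\beta(2\alpha+k+d)=2\beta+\nu(k+d)>0.
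\]
So $r_n^W$ is always polynomially smaller than \eqref{old}. Each rate has a phase transition. The first term, which is the rate for regression on $X$ alone, determines $r_n^W$ exactly when $d\le2+\nu k/\beta_x$. It determines $r_n^{KL}$ exactly when $d\le(\nu-1)k/\beta_x$.

\subsection{Minimax lower bounds}

\begin{theorem}\label{lower}
Consider the interpolation \eqref{standard} with a bounded $u$. Let $0<\nu\le2$ and $\alpha>0$, and let $\mathcal P$ be the class of laws satisfying Assumptions~\ref{A1}--\ref{A4} with a sufficiently large fixed $L$. Then there is $c>0$ such that
\[
\inf_{\widetilde Q}\sup_{\mathcal P}\E_S\Wl^2(\widetilde Q)\ge c\,r_n^W,\qquad
\inf_{\widetilde Q}\sup_{\mathcal P}\E_S\Kl(\widetilde Q)\ge c\,r_n^{KL},
\]
where the infima are over all estimators, possibly randomized. For $\nu\in\{1,2\}$ the same bounds hold over $\mathcal S_\nu(M)$, for every $M>0$.
\end{theorem}

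Proposition~\ref{classes} and Theorems~\ref{main} and~\ref{lower} immediately give the following result.

\begin{corollary}[Smooth conditional scores]\label{cor}
Let $\beta_x=\beta_y=\beta$. Up to logarithmic factors, the minimax risks over $\mathcal S_2(M)$ for $\Wl^2$ and for $\Kl$ are, respectively,
\[
n^{-\frac{2\beta}{2\beta+k}}+n^{-\frac{2(\beta+2)}{2\beta+2+k+d}}
\qquad\text{and}\qquad
n^{-\frac{2\beta}{2\beta+k}}+n^{-\frac{2(\beta+1)}{2\beta+2+k+d}}.
\]
The generator \eqref{gen} based on \eqref{standard} attains both for every bounded $u$, including $u\equiv0$, without knowledge of $\beta$ or $M$.
\end{corollary}

\section{Related work}\label{related}

\subsection{Rates under smoothness of the drift}

The framework and the pointwise-in-time least squares approach are those of \citet{csi}. Compared with their Wasserstein theorem, we add a Gaussian reference and the uniform conditions of Assumption~\ref{A1}. We weaken their smoothness and stability conditions. Their KL theorem has different integrability conditions. Theorem~\ref{lower} shows that its exponent is optimal at $\nu=1$ and is unattainable when $\nu<1$ and $\alpha>0$.

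\citet{hlh} allow exponential tails and covariates on a manifold, and they account for sampled training times and Euler steps. We do not treat these features. Their minimax result concerns a mixture of two known Gaussians. They also prove a sharp fractional power for transferring velocity risk to KL error when the divergences are only H\"older. Lemma~\ref{stabK} avoids this loss by using analyticity.

\subsection{Rates under smoothness of the density}

The idea of letting the network size depend on the noise level is due to \citet{oko}; see also \citet{fukumizu}. \citet{tly} apply it to conditional diffusion models for positive densities on a cube. Their total variation and $W_1$ exponents correspond to our case $\nu=1$. \citet{fu} obtain total variation rates under light tails. \citet{tangyang} and \citet{park} develop minimax theory for conditional laws, the latter with sharp $W_p$ rates for covariate smoothness at most one.

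The exponents in Corollary~\ref{cor} are not anisotropic H\"older exponents. A density in $\mathcal S_2(M)$ is locally $\beta$-smooth in $x$ and $(\beta+1)$-smooth in $y$, and in general no smoother. This alone gives the squared total variation exponent $2/\{2+k/\beta+d/(\beta+1)\}$, which is strictly smaller than both KL exponents in the corollary. The gain comes from mixed regularity: the $y$-gradient is still $\beta$-smooth in $x$.

\subsection{Stability of deterministic generators}

Wasserstein bounds for learned flows usually pay the exponential of the integrated Lipschitz constant of the fitted field \citep{benton}. \citet{sal} and \citet{gaojiao} reach optimal unconditional rates by imposing one-sided Lipschitz constraints on the networks. \citet{gaojiao} also use local analyticity of the velocity and local density comparisons, in their analysis of Runge--Kutta steps. \citet{zhou} shows that small $L^2$ error alone does not ensure Wasserstein convergence. For stronger losses, the role of the divergence of the error is known from \citet{albergo}, and \citet{caili} obtain optimal unconditional total variation rates for an ODE by controlling the Jacobian of a kernel score estimator. In our construction, clipping and convolution supply the required regularity after training.

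\section{Conclusions and discussion}\label{concl}

We have found the minimax exponents for conditional generation under H\"older smoothness of the drift and shown that a single adaptive CSI estimator attains them. The upper bounds hold for nonlinear interpolations. Optimality is proved for \eqref{standard}, with $\alpha>0$, in the range $0<\nu\le2$ for Wasserstein loss and $1\le\nu\le2$ for KL loss.

Our estimator differs from that of \citet{csi} through the penalty, the clipping, the convolution and the zero drift on two very short end intervals. We make no claim that their unmodified estimator attains the new rates. As in their analysis, we assume exact minimization and exact integration. The logarithmic factors have not been optimized and their powers grow with the dimension. Removing them, and proving a KL upper bound for $\nu<1$, remain open.

\appendix
\section{Proofs}

The external results we use are stated in Appendix~\ref{support}. Assumption~\ref{A1}(a) gives
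\begin{equation}\label{omega}
\int_0^t\omega\lesssim\gamma(t)\ \ (t\le\tfrac12),\qquad
\int_t^1\omega\lesssim\gamma(t)\ \ (t\ge\tfrac12),\qquad
\int_{\{\gamma\le s\}}\omega\lesssim s,\qquad
\int_{T_n}\frac\omega\gamma\le2\ell^2 .
\end{equation}
The first two bounds also hold with $(u,\gamma^2)$ in place of $(\omega,\gamma)$. By Assumption~\ref{A1}(b), $V_t$ and $Y_t$ are uniformly sub-Gaussian, and Fatou's lemma extends this to $Y_1$. Hence $\PP(|Y_t|>\ell)$ and $\E(|V_t|-\ell)_+^2$ are smaller than any fixed power of $1/n$.

\subsection{Proof of Lemma~\ref{analytic}}

For almost every $x$, the law of $(Y_0,Y_1)$ given $X=x$ and $Y_t=y$ is its law given $X=x$, reweighted by $\varphi(\eta)$ with $\eta=(y-\I)/\gamma$. Write $\E'$ for the corresponding expectation. Replacing $y$ by $y+\gamma z$ replaces $\eta$ by $\eta+z$ and $V_t$ by $V_t+c_tz$. Therefore
\begin{equation}\label{shift}
\frac{\rho_t(x,y+\gamma z)}{\rho_t(x,y)}=e^{-|z|^2/2}\,\E'e^{-\eta^\top z},\qquad
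F_t(x,y+\gamma z)=c_tz+\frac{\E'[V_te^{-\eta^\top z}]}{\E'e^{-\eta^\top z}}.
\end{equation}
Differentiating at $z=0$ gives $\gamma\nabla F_t=c_tI_d-\operatorname{Cov}'(V_t,\eta)$. The moment bounds follow by Jensen's inequality.

Choose $c_0>0$ such that $\E\exp\{c_0(|\eta|^2+|V_t|^2)\}\lesssim1$. Discarding the null set of $x$ above, let
\[
\Gamma_t=\big\{(x,y):\E'\exp\{c_0(|\eta|^2+|V_t|^2)\}\le n^8\big\}.
\]
Markov's inequality gives the probability bound. On $\Gamma_t$, Jensen's inequality gives
\[
\E'\exp\{c_0(|\eta|^2+|V_t|^2)/\ell\}\le e^8 .
\]
Thus $\E'(|\eta|^2+|V_t|^2)\lesssim\ell$, which proves (i). For $z\in\mathbb C^d$ with $|z|_\infty\le4/\ell$, the same bound gives
\[
\E'|e^{-\eta^\top z}-1|^2\le|z|^2\,\E'\big[|\eta|^2e^{2|\eta||z|}\big]\lesssim1/\ell .
\]
So $|\E'e^{-\eta^\top z}-1|\le1/4$ for large $n$, and (ii) follows from \eqref{shift}.

By \eqref{shift} and the Cauchy--Schwarz inequality, $F_t(x,\cdot)$ extends holomorphically to the polydisc with centre $y$ and radii $4\delta$, and is bounded there by $C\sqrt\ell$. Apply Cauchy's estimate on complex lines through $y$. The homogeneous Taylor term of degree $j$ is then at most $C\sqrt\ell\,2^{-j}$ when $|y'-y|_\infty\le2\delta$. Summing over $j>m\ge\ell^2$ proves (iii).\qed

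\subsection{Proof of Proposition~\ref{classes}}

We first give a criterion that will also be used for the lower bound. Write $p=\varphi f$, let $\xi\sim N(0,I_d)$, and put
\[
f_\sigma(x,z)=\E f(x,z+\sigma\xi),\qquad v_\sigma=\nabla\log f_\sigma .
\]

\begin{lemma}\label{criterion}
Consider \eqref{standard} with a bounded $u$ and a sub-Gaussian $Y_1$. Suppose that, for some $\nu\in(0,2]$ and $a\in(0,1]$,
\begin{equation}\label{crit}
\|v_\sigma\|_{\boldsymbol\beta}\le C\sigma^{\nu-2},\qquad |v_\sigma|+\sigma|\nabla v_\sigma|\le C\sigma^{a-1}\qquad(0<\sigma\le1).
\end{equation}
Then Assumptions~\ref{A1}--\ref{A4} hold, with $L$ depending only on these constants, $k,d,\beta_x,\beta_y$, $\sup u$ and the sub-Gaussian norm of $Y_1$.
\end{lemma}

\begin{proof}
Assumption~\ref{A1} holds with $q=1/2$. With $\sigma^2=1-t^2$ we can write $Y_t=tY_1+\sigma\xi$, where $\xi$ is independent of $(X,Y_1)$. Completing the square gives $\rho_t(x,y)=\varphi(y)f_\sigma(x,ty)$, so $\nabla\log\rho_t=-y+tv_\sigma(x,ty)$. Gaussian conditioning gives $\E[-Y_0+\dot\gamma\eta\mid\xi]=-t\xi/\sigma$. Also $\E[\xi\mid X,Y_t]=-\sigma\nabla\log\rho_t$ and $Y_1=(Y_t-\sigma\xi)/t$. Combining these identities,
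\[
b^*=v_\sigma(x,ty),\qquad b_u^*=(1+tu)v_\sigma(x,ty)-uy,\qquad \kappa^*=\gamma\{y-tv_\sigma(x,ty)\}.
\]
We may therefore take $B(t)=C\sigma^{\nu-2}$ and $\lambda(t)=C\sigma^{a-2}$. Since $\sigma^2\asymp1-t$, both are integrable, and $\int_{\{\gamma\le s\}}B\lesssim s^2+s^\nu\lesssim s^\nu$ for $s\le1$. Finally $\gamma\le\sigma\le1$, so $\|\kappa^*\|_t^2\lesssim\gamma^2(1+\sigma^{2a-2})\lesssim\gamma^{2a}$.
\end{proof}

We now check \eqref{crit}. The norm $\|\cdot\|_{\boldsymbol\beta}$ is submultiplicative up to a constant. If a function has bounded norm and is bounded below by a positive constant, then its reciprocal has bounded norm.

For a law in $\mathcal S_1(M)$ we have $f\asymp1$ and $\|f\|_{\boldsymbol\beta}\lesssim1$. In particular $Y_1$ is sub-Gaussian. The identities
\[
\nabla f_\sigma=\sigma^{-1}\E[\xi f(x,z+\sigma\xi)],\qquad
\nabla^2f_\sigma=\sigma^{-2}\E[(\xi\xi^\top-I_d)f(x,z+\sigma\xi)]
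\]
give $\|v_\sigma\|_{\boldsymbol\beta}\lesssim\sigma^{-1}$. We may subtract $f(x,z)$ from $f(x,z+\sigma\xi)$ in both. This gives $|\nabla f_\sigma|+\sigma|\nabla^2f_\sigma|\lesssim\sigma^{a-1}$ with $a=\beta_y\wedge1$. So \eqref{crit} holds with $\nu=1$.

For a law in $\mathcal S_2(M)$, the function $\log f$ is uniformly Lipschitz in $y$. Normalization then forces $f(x,0)\asymp1$, so $Y_1$ is sub-Gaussian. We have
\[
v_\sigma(x,z)=\frac{\E[e^{J}\nabla\log f(x,z+\sigma\xi)]}{\E e^{J}},\qquad
J=\int_0^1\langle\sigma\xi,\nabla\log f(x,z+s\sigma\xi)\rangle\,ds .
\]
For fixed $\xi$ we have $\|J\|_{\boldsymbol\beta}\lesssim|\xi|$, and hence $\|e^J\|_{\boldsymbol\beta}\lesssim e^{C|\xi|}$. Also $\E e^J\gtrsim1$. Thus $\|v_\sigma\|_{\boldsymbol\beta}\lesssim1$. Differentiating the Gaussian kernel shows that $\sigma\nabla v_\sigma$ is the covariance of $\nabla\log f(x,z+\sigma\xi)$ and $\xi$ under the law tilted by $e^J$. This covariance is bounded. So \eqref{crit} holds with $\nu=2$ and $a=1$.\qed

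\subsection{Proof of Lemma~\ref{oracle}}

Let $\bar F$ be the regression function of $[V_t]$ on $(X,Y_t)$. Then $\|\bar F-F_t\|_t\lesssim n^{-1}$. For $g\in\mathcal G$ put
\[
\Lambda_g=|[V_t]-g(X,Y_t)|^2-|[V_t]-\bar F(X,Y_t)|^2,\qquad R_g=\E\Lambda_g=\|g-\bar F\|_t^2,
\]
and let $\PP_n\Lambda_g$ be the sample mean. We have $|\Lambda_g|\le4d\ell^2$ and $\E\Lambda_g^2\le16d\ell^2R_g$. Take $s=\ell^{-3}$ and $\ell\ge32d$. Since $e^{-z}\le1-z+z^2$ for $|z|\le1$, we get $\E e^{-s\Lambda_g}\le1-sR_g/2\le e^{-sR_g/2}$. By Kraft's inequality,
\[
\E_S\sum_{g\in\mathcal G}\exp\{ns(R_g/2-\PP_n\Lambda_g)-\len(g)\}\le1 .
\]
Keep only the term $g=\hat g_t$, apply Jensen's inequality, and then use \eqref{erm}. For every fixed $g$ this gives
\[
\tfrac12\E_SR_{\hat g_t}\le\E_S\Big\{\PP_n\Lambda_{\hat g_t}+\frac{\ell^3\len(\hat g_t)}n\Big\}\le R_g+\frac{\ell^3\len(g)}n .
\]
The triangle inequality completes the proof.\qed

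\subsection{Proof of Lemma~\ref{approx}}

\emph{Step 1: a piecewise polynomial.} Let $w'=\delta(t)\vee w$, so that $(\gamma\vee w)/\ell\le w'\le1$. Let $\{\chi_i\}$ be the tensor-product hat functions on the grid of mesh $1/\lceil1/h\rceil$ in $[0,1]^k$. Let $\{\psi_j\}$ be those on the grid $w'\mathbb Z^d$ whose supports $Q_j$ meet $[-\ell,\ell]^d$. Each $Q_j$ is a cube of side $2w'$ inside $[-2\ell,2\ell]^d$. The products $\chi_i\psi_j$ form a partition of unity on $\Omega=[0,1]^k\times[-\ell,\ell]^d$.

Let $\mathcal T_i$ denote Taylor expansion in $x$ of degree $\lceil\beta_x\rceil-1$ at the $i$th node. Let $\Pi_j$ denote tensor-product Chebyshev interpolation in $y$ on $Q_j$, of degree $m$ in each coordinate. Its Lebesgue constant is $\la1$ by Lemma~\ref{poly}. Define
\[
G(x,y)=\sum_{i,j}\chi_i(x)\psi_j(y)\,(\Pi_j\mathcal T_iF_t)(x,y).
\]
Take $(x,y)\in\Gamma_t\cap\Omega$ with $\chi_i(x)\psi_j(y)\ne0$. Taylor's theorem at each interpolation node gives $|\Pi_j(\mathcal T_iF_t-F_t)(x,y)|\la Ah^{\beta_x}$. Up to a factor $\la1$, the error $|(\Pi_jF_t-F_t)(x,y)|$ is at most the best uniform error on $Q_j$ in approximating $F_t(x,\cdot)$ by polynomials of degree $m$. If $w'=w$, this is $\la Aw^{\beta_y}$ by Assumption~\ref{A2}. If $w'=\delta$, it is at most $n^{-2}$ by Lemma~\ref{analytic}(iii). Hence
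\begin{equation}\label{Gerr}
|G-F_t|\la A(h^{\beta_x}+w^{\beta_y})+n^{-2}\quad\text{on }\Gamma_t\cap\Omega .
\end{equation}

\emph{Step 2: a network.} Expand each $\Pi_j\mathcal T_iF_t$ in monomials of local coordinates, centred at the grid nodes and divided by the mesh sizes. There are $\la1$ monomials. Their coefficients are at most $e^{C\ell^2}$, by Lemma~\ref{poly} and $A\le n^{\beta_x}$. Thus $G$ is a sum of $N\la h^{-k}(\gamma\vee w)^{-d}$ terms, and $N\le n^C$. Each term is a coefficient times a product of at most $Cm$ factors. Each factor is a univariate hat function or a local coordinate clipped to $[-1,1]$, and is computed exactly by three ReLU units.

Multiply the factors successively using Lemma~\ref{mult} with accuracy $e^{-\ell^3}$. The total error is at most $CNme^{C\ell^2-\ell^3}\le n^{-2}$. Including identity channels, each term uses $\la1$ layers, units and parameters. The whole network has depth $\la1$, width at most $n^C$ and parameters at most $e^{C\ell^2}$. On $\Omega$, its output is therefore Lipschitz under parameter perturbations of size at most one, with a constant whose logarithm is $\la1$. So the parameters can be rounded to $\la1$ binary digits at a further cost of $n^{-2}$. Clipping the output gives $g\in\mathcal G$ with $\len(g)\la N$.

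On $\Gamma_t$ we have $|F_t|\le\ell$, so clipping does not increase the error, and $g$ satisfies \eqref{Gerr}. The complement of $\Gamma_t\cap\Omega$ has probability $\lesssim n^{-8}$. Its contribution to $\|g-F_t\|_t$ is $\la n^{-2}$, by the Cauchy--Schwarz inequality and the fourth moment bound for $F_t$.\qed

\subsection{Proof of Theorem~\ref{driftthm}}

We always have $\mathcal E(t)\la\omega(t)$. If $h<1/n$ or $\gamma\vee w<1/n$, the second term of the claimed bound is $\gtrsim\omega(t)$. If $h\ge1/n$ and $B(t)/\omega(t)>n^{\beta_x}$, the first term is at least $\omega(t)$. In the remaining case, combine Lemmas~\ref{oracle} and~\ref{approx}. The terms of order $n^{-1}$ are absorbed because $nh^k(\gamma\vee w)^d\lesssim n$.\qed

\subsection{Proof of Lemma~\ref{smooth}}

We first bound the kernel. For $j\le m$, Lemma~\ref{poly} shows that $|p_j|\ge\|p_j\|_\infty/2$ on a subinterval of $[-1,1]$ of length $1/(2m^2)$. The weight $(1-s^2)^6$ gives this interval mass $\gtrsim m^{-14}$. Since $p_j$ has unit norm, $\|p_j\|_\infty\lesssim m^7$ and $\|p_j'\|_\infty\lesssim m^9$. Hence $\|K\|_\infty+\|\nabla K\|_\infty\la1$, and
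\begin{equation}\label{crude}
|\K_tg_t|+\delta|\nabla\K_tg_t|\la1\quad\text{everywhere.}
\end{equation}

Let $(x,y)\in\Gamma_t$, and let $P$ be as in Lemma~\ref{analytic}(iii). Since $\K_tP=P$,
\[
e_t=\K_t(g_t-F_t)+\K_t(F_t-P)+(P-F_t).
\]
The gradient of the last term vanishes at $y$. The kernel bounds, Lemma~\ref{analytic}(iii) and the Cauchy--Schwarz inequality give
\[
e_t^\sharp(x,y)^2+\delta^2|\nabla e_t(x,y)|^2\la\delta^{-d}\int_{|y'-y|_\infty\le2\delta}|g_t-F_t|^2(x,y')\,dy'+n^{-4}.
\]
Multiply by $\rho_t(x,y)$, use $\rho_t(x,y)\le2\rho_t(x,y')$ inside the integral, and integrate over $\Gamma_t$. Fubini's theorem yields
\[
\|1_{\Gamma_t}e_t^\sharp\|_t+\delta\|1_{\Gamma_t}\nabla e_t\|_t\la\varepsilon_t+n^{-2}.
\]
On $\Gamma_t$ we also have $|\nabla\log\rho_t|\lesssim\sqrt\ell/\gamma$. This proves both bounds for the contribution of $\Gamma_t$.

For the complement, \eqref{crude} and Lemma~\ref{analytic} show that $\gamma\{\nabla\cdot e_t+\langle e_t,\nabla\log\rho_t\rangle\}$ has fourth moment $\la1$. Under Assumption~\ref{A2} we also have
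\begin{equation}\label{growth}
e_t^\sharp(x,y)\la1+\{B(t)/\omega(t)\}(1+|y|)^L .
\end{equation}
Since $\PP\{(X,Y_t)\notin\Gamma_t\}^{1/4}\lesssim n^{-2}$, the Cauchy--Schwarz inequality completes the proof.\qed

\subsection{Proof of Lemma~\ref{stabW}}

\emph{Step 1: a coupling.} For $f\in C_c^\infty(\R^d)$, the chain rule and integration by parts give
\[
\frac d{dt}\int f\rho_t\,dy=\int\langle\nabla f,b^*\rangle\rho_t\,dy=\int\{\langle\nabla f,b_u^*\rangle+u\Delta f\}\rho_t\,dy .
\]
Also $\int_0^1(\|b_u^*\|_t+u)\,dt<\infty$. For almost every $x$, Lemma~\ref{super} therefore provides a process
\[
Z_t=Z_0+\int_0^tb_u^*(x,Z_s,s)\,ds+U_t,\qquad U_t=\int_0^t\sqrt{2u}\,dW,
\]
with the same marginals as $Y_t$ given $X=x$. Assumption~\ref{A3}(a) gives pathwise uniqueness, so its law is unique and depends measurably on $x$. Let $\widehat Z$ solve \eqref{gen}, with $g$ in place of $\hat g$, using the same $Z_0$ and $U$. We now take $x=X$ random, omit it from the notation, and write $\|\cdot\|_{L^2}$ for the norm on this probability space.

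The distance $d_t=|\widehat Z_t-Z_t|$ is absolutely continuous. Assumption~\ref{A3}(a) gives $\dot d_t\le\lambda d_t+\omega|e_t(\widehat Z_t)|$ almost everywhere, so
\begin{equation}\label{gron}
d_t\le e^L\int_0^t\omega(s)|e_s(\widehat Z_s)|\,ds .
\end{equation}
We also need a cruder bound. By \eqref{crude}, there is $M_n\la1$ with $|\K_tg_t|+\ell\le M_n$. Put $\Xi_t=\int_0^t\omega(s)(|F_s(Z_s)|-\ell)_+\,ds$. Then
\begin{equation}\label{speed}
d_t\le d_s+M_n\int_s^t\omega+\Xi_t\quad(s\le t),\qquad \|\Xi_t\|_{L^2}\lesssim n^{-4}\int_0^t\omega .
\end{equation}
By \eqref{omega} and Chebyshev's inequality, there is $M_n'=CM_n\ge1$ such that
\begin{equation}\label{tube}
\PP\{d_t>M_n'\gamma(t)\}\lesssim n^{-8}\qquad(t\le1/2).
\end{equation}
Define $t_*\in(0,1/2)$ by $LM_n'\tau(t_*)^q=1/\ell$. Then $M_n'\gamma\le1/\ell$ on $(0,t_*]$, and $1/\gamma\la1$ on $[t_*,1/2]$. Together with \eqref{omega}, this gives
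\begin{equation}\label{remain}
\int_t^1\omega\la\delta(t)\qquad(t_*\le t\le1).
\end{equation}

\emph{Step 2: times $t\le t_*$.} By Assumption~\ref{A3}(b), the flow $\Phi_t$ of $b^*$ and its inverse are $e^L$-Lipschitz. By Lemma~\ref{super} with $u=0$ and uniqueness of trajectories, $\Phi_t$ pushes $\varphi$ forward to $\rho_t$. Hence $\rho_t(y)\asymp\varphi(\Phi_t^{-1}y)$, and so
\begin{equation}\label{double}
\rho_t(y)\lesssim\rho_t(y')\quad\text{if }|\Phi_t^{-1}y|\le\ell\text{ and }|y'-y|_\infty\le2/\ell .
\end{equation}
Let $r=M_n'\gamma(t)$, so that $\delta\le r\le1/\ell$ and $r/\delta\la1$. We have $|e_t(z)|\le e_t^\sharp(y')$ whenever $|y'-z|_\infty\le\delta$. Averaging over such $y'$ gives
\[
\sup_{|z-y|\le r}|e_t(z)|^2\le(2\delta)^{-d}\int_{|y'-y|_\infty\le2r}e_t^\sharp(y')^2\,dy'.
\]
Let $E_t=\{d_t\le r,\ |\Phi_t^{-1}Z_t|\le\ell\}$. By \eqref{double} and Fubini's theorem,
\[
\E\big[|e_t(\widehat Z_t)|^21_{E_t}\big]\lesssim(r/\delta)^d\|e_t^\sharp\|_t^2\la\|e_t^\sharp\|_t^2 .
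\]
Since $\Phi_t^{-1}Z_t$ is standard Gaussian, \eqref{tube} gives $\PP(E_t^c)\lesssim n^{-8}$. On $E_t^c$ we use \eqref{growth}, the bound $|\widehat Z_t|\le|Z_0|+|U_t|+CM_n$, and the Cauchy--Schwarz inequality. With \eqref{sharpb} this yields
\begin{equation}\label{early}
\|e_t(\widehat Z_t)\|_{L^2}\la\varepsilon_t+n^{-1}\{1+B(t)/\omega(t)\}\qquad(t\le t_*).
\end{equation}

\emph{Step 3: times $t\ge t_*$.} Let $T=\inf\{t\ge t_*:d_t\ge\delta(t)\}$. Since $\delta(1)=0$, we have $T\le1$, and continuity gives $\delta(T)\le d_T$. By \eqref{speed} and \eqref{remain},
\[
d_1\le d_T+M_n\int_T^1\omega+\Xi_1\la d_T+\Xi_1 .
\]
For $t_*\le t<T$ we have $|e_t(\widehat Z_t)|\le e_t^\sharp(Z_t)$. Applying \eqref{gron} at time $T$ gives the pathwise bound
\[
d_1\la\int_0^{t_*}\omega|e_t(\widehat Z_t)|\,dt+\int_{t_*}^1\omega\,e_t^\sharp(Z_t)\,dt+\Xi_1 .
\]
Minkowski's inequality, \eqref{early} and \eqref{sharpb} now show that
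\[
\Wl(Q^g)\le\|d_1\|_{L^2}\la\int_0^1\omega\varepsilon_t\,dt+\frac1n\int_0^1(\omega+B)\,dt .
\]
The last integral is $\lesssim1$. Outside $T_n$ we have $\varepsilon_t=\|F_t\|_t\lesssim1$, so these times contribute $\lesssim t_n^q\le n^{-1}$.\qed

\subsection{Proof of Lemma~\ref{stabK}}

For conditional densities write $H^2(\mu,\mu')=\E_X\int(\sqrt\mu-\sqrt{\mu'})^2\,dy$. The metric $H$ is contracted by Markov kernels, and $H^2$ is jointly convex. Let $\varphi_s$ be the density of $N(0,s^2I_d)$, and put $\zeta=1/(4L)$.

\emph{Step 1: the endpoints.} Convexity, the $L^2$ translation bound for $\sqrt{\rho_t}$, and Assumption~\ref{A4} give
\begin{equation}\label{conv}
H(\rho_t,\rho_t*\varphi_s)\le\frac s2\|\nabla\log\rho_t\|_t\lesssim s\,\gamma(t)^{2\zeta-1}.
\end{equation}
Let $t\in[1/2,1)$ and $t'=(1+t)/2$. Then $\gamma(t')\asymp\gamma(t)$, and $\E|Y_t-Y_{t'}|^2\lesssim\gamma(t)^2$ by \eqref{omega}. The squared Hellinger distance between $N(y,s^2I_d)$ and $N(y',s^2I_d)$ is at most $|y-y'|^2/(4s^2)$. By convexity,
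\[
H(\rho_t*\varphi_s,\rho_{t'}*\varphi_s)\lesssim\gamma(t)/s .
\]
Taking $s=\gamma(t)^{1-\zeta}$ and using \eqref{conv} twice gives $H(\rho_t,\rho_{t'})\lesssim\gamma(t)^\zeta$. Iterating $t\mapsto t'$ produces a Cauchy sequence with geometrically decreasing bounds on its increments. Its limit is the conditional law of $Y_1$, because $Y_t\to Y_1$ almost surely. In particular, that law has a density $\rho_1$. The same argument applies at zero. Thus
\begin{equation}\label{ends}
H(\rho_t,\rho_1)\lesssim\gamma(t)^\zeta\ \ (t\ge\tfrac12),\qquad H(\rho_t,\rho_0)\lesssim\gamma(t)^\zeta\ \ (t\le\tfrac12).
\end{equation}

\emph{Step 2: the interval $T_n$.} Fix $x$ outside a null set. Write $\hat b=\omega\K_tg_t$ and $\widehat{\mathcal L}_t=\hat b\cdot\nabla+u\Delta$. Let $\widehat P_t$ be the transition kernel of the generator from time $t$ to time $T=1-t_n$. For $f\in C_c^\infty(\R^d)$ put $f_t=\widehat P_tf$. The noise is additive and $\hat b$ has bounded spatial derivatives, so $f_t$ has bounded spatial derivatives up to order four. The backward Kolmogorov equation holds in the form $f_t=f+\int_t^T\widehat{\mathcal L}_sf_s\,ds$. This integrated form follows from It\^o's formula and the Markov property on a refining partition, and needs only measurability in time.

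Apply the chain rule to $f_t(Y_t)$ and integrate by parts. For almost every $t\in T_n$,
\[
\frac d{dt}\int f_t\rho_t\,dy=\int\langle\nabla f_t,b_u^*-\hat b\rangle\rho_t\,dy=\int f_tG_t\rho_t\,dy,\qquad
G_t=\omega\{\nabla\cdot e_t+\langle e_t,\nabla\log\rho_t\rangle\}.
\]
The integrations by parts are valid because $\nabla\rho_t$, $e_t\rho_t$ and $\nabla\cdot(e_t\rho_t)$ are integrable. After integration in time, the first and last expressions are finite signed measures applied to $f$. Their equality therefore extends to all bounded measurable $f$.

Let $(A_i)$ be a finite Borel partition of $\R^d$, and put $\pi_i(t)=\int(\widehat P_t1_{A_i})\rho_t\,dy$. These functions are absolutely continuous. By the Cauchy--Schwarz inequality,
\[
\dot\pi_i^2\le\pi_i\int(\widehat P_t1_{A_i})G_t^2\rho_t\,dy .
\]
For $\epsilon>0$, the vector $(\sqrt{\pi_i+\epsilon})_i$ thus has Euclidean speed at most $\frac12(\int G_t^2\rho_t\,dy)^{1/2}$. Integrate over $T_n$, let $\epsilon\downarrow0$, and take the supremum over partitions, which recovers the Hellinger distance. Minkowski's inequality in $x$, \eqref{divb} and \eqref{omega} give
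\[
H(\rho_T,\rho_{t_n}\widehat P_{t_n})\le\frac12\int_{T_n}\|G_t\|_t\,dt\la\int_{T_n}\frac\omega\gamma\,\varepsilon_t\,dt+n^{-1}.
\]
On each of the two remaining time intervals, the generator only adds Gaussian noise of standard deviation $\lesssim t_n^q$, possibly zero. By contraction, \eqref{conv} and \eqref{ends}, these intervals add $\lesssim t_n^{q\zeta}\le n^{-1}$ to the distance. The density $\hat\rho$ of $Q^g$ therefore satisfies
\begin{equation}\label{hell}
H(\rho_1,\hat\rho)\la\int_{T_n}\frac\omega\gamma\,\varepsilon_t\,dt+n^{-1}.
\end{equation}

\emph{Step 3: from Hellinger to KL.} We truncate the likelihood ratio, as in \citet{wongshen}. Given the noise path $U_t=\int_0^t\sqrt{2u}\,dW$, the map $\widehat Z_0\mapsto\widehat Z_1$ is a diffeomorphism. By \eqref{crude} and \eqref{omega}, its log-Jacobian is $\la1$ in absolute value, and $|\widehat Z_1-\widehat Z_0-U_1|\la1$. With probability at least $1/2$ we have $|U_1|\le C$. The change of variables formula then gives
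\[
-\log\hat\rho(x,y)\la1+|y|^2 .
\]
Next, $\rho_t\le\gamma(t)^{-d}$, and $\rho_1\le4(\sqrt{\rho_1}-\sqrt{\rho_t})^2$ wherever $\rho_1>4\rho_t$. So \eqref{ends} gives
\[
\PP\{\rho_1(X,Y_1)>4\gamma(t)^{-d}\}\lesssim\gamma(t)^{2\zeta}\qquad(1/2\le t<1).
\]
Thus $\log\rho_1(X,Y_1)$ has an exponential upper tail, as does $|Y_1|^2$. Let $\Lambda=\log(\rho_1/\hat\rho)(X,Y_1)$. It follows that $\PP(\Lambda>M_nz)\lesssim e^{-z}$ for all $z\ge1$, for some $1\le M_n\la1$.

Finally, use the elementary inequality
\[
a\log a-a+1\le C(1+\log_+a)(\sqrt a-1)^2\qquad(a\ge0)
\]
with $a=\rho_1/\hat\rho$. Where $\rho_1\ge\hat\rho$ we have $(\sqrt{\rho_1}-\sqrt{\hat\rho})^2\le\rho_1$. Hence
\[
\Kl(Q^g)\lesssim(1+M_n\ell^2)H^2(\rho_1,\hat\rho)+\E\big[(1+\Lambda)1\{\Lambda>M_n\ell^2\}\big]\la H^2(\rho_1,\hat\rho)+n^{-2}.
\]
Together with \eqref{hell}, this proves the lemma.\qed

\subsection{Proof of Theorem~\ref{main}}

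Apply Lemmas~\ref{stabW} and~\ref{stabK} conditionally on the sample, and then use Minkowski's inequality. It remains to show that
\begin{equation}\label{goal}
\int_{T_n}\mathcal E(t)\,dt\la(r_n^W)^{1/2},\qquad\text{and, if }\nu\ge1,\qquad\int_{T_n}\frac{\mathcal E(t)}{\gamma(t)}\,dt\la(r_n^{KL})^{1/2}.
\end{equation}
The interval $T_n$ is the union of $O(\ell^2)$ blocks $J_s=\{t\in T_n:s/2<\gamma(t)\le s\}$ with $s=2^{-j}L$. Use Theorem~\ref{driftthm} with $h=w^{\beta_y/\beta_x}$. By Assumption~\ref{A2} and \eqref{omega}, for any $w\in(0,1]$,
\[
\int_{J_s}\mathcal E(t)\,dt\la\Theta(s,w):=s^\nu w^{\beta_y}+\frac{s}{\sqrt{nw^{D-d}(s\vee w)^d}} .
\]
Put $w_n=n^{-1/(2\alpha+D)}$ and $a_n=n^{-\beta_x/(2\beta_x+k)}$. There are three cases.

If $s\le w_n$, take $w=w_n$. Then $\Theta=s^\nu w_n^{\beta_y}+sw_n^\alpha\le2w_n^{\alpha+1}$. If $\nu\ge1$, we also have $\Theta/s\le2w_n^\alpha$.

If $w_n\le s\le1$, take
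\[
w(s)=(ns^{2\nu-2+d})^{-1/(2\beta_y+D-d)}.
\]
This function is monotone, with $w(w_n)=w_n$ and $w(1)^{\beta_y}=a_n$, so $w(s)\le1$. Using $s\vee w\ge s$, we get $\Theta(s,w(s))\le2s^\nu w(s)^{\beta_y}$. The right side is a multiple of a power of $s$. Both it and its ratio to $s$ are therefore largest at an endpoint of $[w_n,1]$. Hence
\[
\Theta\le2(w_n^{\alpha+1}\vee a_n),\qquad\Theta/s\le2(w_n^\alpha\vee a_n).
\]

If $1\le s\le L$, take $w=w(1)$. Then $\Theta/s\le\Theta\lesssim a_n$.

Summing over the blocks proves \eqref{goal}.\qed

\subsection{Proof of Theorem~\ref{lower}}

Constants in this proof do not depend on $L$.

\emph{Step 1: the hypotheses.} Let $X$ be uniform. Fix a nonzero $\Psi\in C_c^\infty((0,1)^{k+d})$, and let $\psi=\partial_1^2\Psi$, where $\partial_1$ is the derivative in the first coordinate of $y$. We use two choices of scales:
\begin{equation}\label{scales}
(h,w)=(n^{-1/(2\beta_x+k)},\,1)\qquad\text{and}\qquad(h,w)=(w_n^{\beta_y/\beta_x},\,w_n),
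\end{equation}
where $w_n=n^{-1/(2\alpha+D)}$. Put $\epsilon=c_1w^{\nu-1}h^{\beta_x}$ for a small constant $c_1>0$. For both choices,
\[
h^{\beta_x}\le w^{\beta_y},\qquad\epsilon\le c_1w^\alpha\le c_1,\qquad n\epsilon^2h^kw^d=c_1^2 .
\]
Pack $N\asymp h^{-k}w^{-d}$ disjoint open boxes into $[0,1]^{k+d}$, with sides $h$ in $x$ and $w$ in $y$. Let $\psi_j$ and $\Psi_j$ be $\psi$ and $\Psi$ composed with the rescaling of the $j$th box onto the unit cube. For $\theta\in\{0,1\}^N$ set
\[
p_\theta(y\mid x)=\varphi(y)+\epsilon\sum_j\theta_j\psi_j(x,y)=\varphi(y)\{1+\epsilon U(x,y)\},\qquad U=\frac1\varphi\sum_j\theta_j\psi_j .
\]
Each $\psi_j$ integrates to zero in $y$. So for small $c_1$ these are conditional densities between $\varphi/2$ and $2\varphi$.

\emph{Step 2: membership in the classes.} Let $G=\sum_j\theta_j\Psi_j$ and $\phi=1/\varphi$. Then
\[
U=w^2\phi\,\partial_1^2G=w^2\{\partial_1^2(G\phi)-2\partial_1(G\,\partial_1\phi)+G\,\partial_1^2\phi\}.
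\]
Let $U_\sigma$ be the convolution of $U$ in $y$ with $N(0,\sigma^2I_d)$, where $\sigma\le1$. We can either bound the derivatives of $U$ directly or move the outer derivatives in the last display onto the Gaussian kernel. For multi-indices $i,j$ of bounded order, the two estimates together give
\[
|\partial_x^i\partial_y^jU_\sigma|\lesssim\varpi\,h^{-|i|}w^{-|j|},\qquad\varpi=\min\{1,w^2/\sigma^2\}.
\]
Hence $v_\sigma=\epsilon\nabla U_\sigma/(1+\epsilon U_\sigma)$ satisfies
\[
|\partial_x^i\partial_y^jv_\sigma|\lesssim\epsilon\varpi\,w^{-1}h^{-|i|}w^{-|j|}.
\]
Interpolating between consecutive integer orders, and using $0<\nu\le2$, we obtain
\[
\|v_\sigma\|_{\boldsymbol\beta}\lesssim\epsilon\varpi\,w^{-1}(h^{-\beta_x}+w^{-\beta_y})\lesssim c_1\varpi\,w^{\nu-2}\le c_1\sigma^{\nu-2}.
\]
With $a=\alpha\wedge1$ we also have
\[
|v_\sigma|+\sigma|\nabla v_\sigma|\lesssim\varpi\,w^{a-1}(1+\sigma/w)\lesssim\sigma^{a-1}.
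\]
In both displays, the last inequality is checked separately for $\sigma\le w$ and $\sigma>w$. Lemma~\ref{criterion} now places all the hypotheses in $\mathcal P$. The same derivative bounds at $\sigma=0$ give $\|\nabla\log(p_\theta/\varphi)\|_{\boldsymbol\beta}\lesssim c_1$ if $\nu=2$, and $\|\log(p_\theta/\varphi)\|_{\boldsymbol\beta}\lesssim c_1$ if $\nu=1$. In these two cases the hypotheses lie in $\mathcal S_\nu(M)$ for small $c_1$.

\emph{Step 3: testing.} If $\theta$ and $\theta'$ differ in one coordinate, the $\chi^2$ divergence between the laws of one observation is $\lesssim\epsilon^2h^kw^d$. The KL divergence between the laws of the samples is then $\lesssim c_1^2$, and is at most one for small $c_1$. For a conditional law $Q$ define
\[
S_j(Q)=\iint\psi_j(x,y)\{Q_x(dy)-\varphi(y)\,dy\}\,dx .
\]
Then $S_j(p_\theta)=\theta_j\epsilon h^kw^d\|\psi\|_2^2$. Given an estimator $\widetilde Q$, estimate $\theta_j$ by rounding $S_j(\widetilde Q)$ to the nearer of its two possible true values. By Lemma~\ref{assouad}, for some $\theta$,
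\[
\E_S\sum_j|S_j(\widetilde Q)-S_j(p_\theta)|\gtrsim N\epsilon h^kw^d\gtrsim\epsilon .
\]
The sum equals the integral of a function $\sum_j\pm\psi_j$ against the difference of the two conditional laws. Since the supports are disjoint, this function is bounded by $C$ and is $(C/w)$-Lipschitz in $y$. The expected total variation distance, averaged over $X$, is therefore $\gtrsim\epsilon$, and the corresponding $W_1$ distance is $\gtrsim w\epsilon$. Pinsker's and Jensen's inequalities give
\[
\E_S\Kl(\widetilde Q)\gtrsim\epsilon^2,\qquad\E_S\Wl^2(\widetilde Q)\gtrsim w^2\epsilon^2 .
\]
The first choice in \eqref{scales} yields $n^{-2\beta_x/(2\beta_x+k)}$ for both losses. The second yields $w_n^{2\alpha}$ for $\Kl$ and $w_n^{2\alpha+2}$ for $\Wl^2$.\qed

\section{Supporting lemmas}\label{support}

\begin{lemma}[Classical polynomial bounds; see \citealp{rivlin}]\label{poly}
Let $p$ be a polynomial of degree at most $m$, and let $\|\cdot\|_\infty$ be the sup norm on $[-1,1]$. Then $\|p'\|_\infty\le m^2\|p\|_\infty$, and the monomial coefficients of $p$ are at most $C^{m+1}\|p\|_\infty$ in absolute value. Interpolation at the $m+1$ Chebyshev nodes has Lebesgue constant at most $1+(2/\pi)\log(m+1)$.
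\end{lemma}

\begin{lemma}[\citealp{yarotsky}, Proposition 3 and its construction]\label{mult}
For $\epsilon\in(0,1/2)$ there is a ReLU network with $O(\log(1/\epsilon))$ layers, units and nonzero parameters that approximates $(a,b)\mapsto ab$ within $\epsilon$ on $[-2,2]^2$. Its parameters are bounded by an absolute constant.
\end{lemma}

\begin{lemma}[Superposition principle; \citealp{trevisan}, Theorem 2.5]\label{super}
Let $(\mu_t)_{t\in[0,1]}$ be a weakly continuous family of probability measures on $\R^d$ solving $\partial_t\mu_t+\nabla\cdot(b\mu_t)=u(t)\Delta\mu_t$ in the sense of distributions. Suppose that $b$ and $u\ge0$ are Borel and $\int_0^1\int(|b|+u)\,d\mu_t\,dt<\infty$. Then $dZ_t=b(Z_t,t)\,dt+\sqrt{2u(t)}\,dW_t$ has a weak solution with $Z_t\sim\mu_t$ for every $t\in[0,1]$.
\end{lemma}

\begin{lemma}[Assouad's lemma; \citealp{tsybakov}, Theorem 2.12]\label{assouad}
Let $\{P_\theta:\theta\in\{0,1\}^N\}$ satisfy $\mathrm{KL}(P_\theta\|P_{\theta'})\le1$ whenever $\theta$ and $\theta'$ differ in one coordinate. Then every estimator $\hat\theta$ satisfies $\max_\theta\E_\theta\sum_j1\{\hat\theta_j\ne\theta_j\}\ge cN$ for an absolute constant $c>0$.
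\end{lemma}

\end{document}
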